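# Boundary Layers and Sharp Convergence Rates for Staggered-Grid Dynamic Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The staggered-grid scheme for dynamic optimal transport is formally of second order. Yet on a smooth one-dimensional example, Yu, Lai, Li and Osher measured order $3/2$ in $L^2$ and order $1$ in the maximum norm. We find the cause and decide when it occurs. For smooth positive densities on an interval, the maximum-norm error of the discrete minimizer is either $O(h^2)$ or exactly of order $h$, according to an explicit condition at the endpoints. In the second case the error forms a boundary layer, whose profile we characterize. For generic data the $L^2$ error is then asymptotic to $Ch^{3/2}$ with $C>0$. The optimal value is second-order accurate in both cases, and our formula for its leading error reproduces the published numbers to every printed digit. Finally, an explicit potential of size $h^2$ removes the layer and restores second order in the maximum norm.

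## 1. Introduction

Dynamic optimal transport (OT) [1] is the mean field planning problem without interaction cost. On the unit interval it reads

$$
\min_{\rho,m}\int_0^1\!\!\int_0^1L(\rho,m)\,dx\,dt,\qquad \rho_t+m_x=0,\quad m|_{x=0,1}=0,\quad \rho|_{t=0}=\rho_0,\quad\rho|_{t=1}=\rho_1. \tag{1.1}
$$

Here $L(\rho,m)=m^2/(2\rho)$ for $\rho>0$, $L(0,0)=0$, and $L=+\infty$ otherwise. Since $L$ is not strictly convex, an accurate optimal value need not come with an accurate density.

Several discretizations of (1.1) and its multidimensional version have been analyzed. Carrillo, Craig, Wang and Wei [2] proved convergence for smooth positive solutions. Lavenant [4] proved weak convergence for arbitrary measures and described the rate of convergence of solutions as open. Natale and Todeschi [6] obtained rates for the cost and the dual potential of finite volume schemes, but not for the density. Ishida and Lavenant [3] obtained the rate $\sqrt h$ for the cost of a dual scheme, together with rates for the velocity. Closest in method, Mirebeau and Stampfli [5] treat related periodic "ballistic" problems and prove second order in $\ell^1$ for a primitive of the density. None of these works gives a rate for the computed density itself in a strong norm.

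Yu, Lai, Li and Osher [11] apply the accelerated proximal gradient method FISTA on the staggered grid of Papadakis, Peyré and Oudet [7]. Assuming regular iterates, they bound the $L^2$ distance between the $k$-th discrete and continuous iterates by $C_kh$. Because $C_k$ depends on $k$, this gives no rate for the minimizers. Their Table 1 shows order $3/2$ in $L^2$, order $1$ in the maximum norm and order $2$ for the cost, and they note that this is better than their bound.

We ask the opposite question. The scheme is centered and the solution in that test is smooth. *Why is the order not two, and for which data is it lost?*

The reason is that the walls $x=0,1$ are particle trajectories. The $h^2$ term of the error in the cumulative mass solves a two-point problem along each trajectory, so it is already determined on the walls. In general it contradicts the no-flux condition. The scheme absorbs this mismatch within a few cells, where the density is therefore wrong by order $h$.

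Our proof uses Strang's device of comparing with a high-order approximate solution [9], and the exact expansion of $L$ that is also used in [5, Proposition 2.1]. It then rests on two estimates. One marches in space instead of time and allows the velocity to vanish on any set. The other is a weighted identity of Rellich type that confines the error to the walls.

**Contributions:**

1. For all smooth positive data in one dimension, we prove uniform convergence of the discrete minimizer and decide whether the order is one or at least two.
2. We characterize the boundary layer and prove the $h^{3/2}$ asymptotics for generic data.
3. We compute the leading error in the optimal value.
4. We give a second-order correction that leaves the projection step of FISTA unchanged.

**Organization:** Section 2 recalls the continuous solution, and Section 3 describes the scheme and the layer. Section 4 states and proves the main theorem. Section 5 gives lower bounds in higher dimensions and the corrected scheme. Section 6 compares the theory with the table in [11], and Section 7 concludes.

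## 2. Review

Throughout, $\rho_0,\rho_1\in C^\infty([0,1])$ are strictly positive probability densities, with distribution functions $F_0,F_1$. We recall the solution of (1.1) from [8, Chapters 2 and 5]. Let $T=F_1^{-1}\circ F_0$. The maps $X_t(\xi)=(1-t)\xi+tT(\xi)$ are diffeomorphisms of $[0,1]$. Define smooth functions $u,v$ on $[0,1]^2$ by

$$
u(t,X_t(\xi))=F_0(\xi),\qquad v(t,X_t(\xi))=T(\xi)-\xi .
$$

The minimizer is $\rho=u_x>0$, $m=-u_t=\rho v$, and the minimum is $\frac12W_2^2(\rho_0,\rho_1)$. Moreover,

$$
u_t+vu_x=0,\qquad v_t+vv_x=0,\qquad v(t,0)=v(t,1)=0 .
$$

Solving the second equation at fixed $x$ gives

$$
v(t,x)=v(0,x)\,\omega(t,x),\qquad \omega(t,x)=\exp\Big(-\int_0^tv_x(s,x)\,ds\Big)>0. \tag{2.1}
$$

Thus the zeros of $v$ do not move. They are the points where $F_0=F_1$, and such a zero is simple exactly when $\rho_0\ne\rho_1$ there.

**Example 2.1** ([11, Section 6.1]). For $\rho_0=x+\frac12$ and $\rho_1=1$, we have $T(\xi)=(\xi^2+\xi)/2$ and $W_2^2=1/120$. The only zeros of $v$ are the walls, and both are simple.

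## 3. Discretization

### 3.1. The staggered scheme

Divide $[0,1]^2$ into cells of size $\tau\times h$. We assume $\lambda:=\tau/h\in[\Lambda^{-1},\Lambda]$ for an arbitrary fixed $\Lambda\ge1$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the data and on $\Lambda$, and $h$ is always sufficiently small. Put

$$
A_xf=\tfrac12\big(f(x+\tfrac h2)+f(x-\tfrac h2)\big),\qquad \delta_xf=\tfrac12\big(f(x+\tfrac h2)-f(x-\tfrac h2)\big),\qquad D_x=\tfrac2h\delta_x ,
$$

and define $A_t,\delta_t,D_t$ in the same way with step $\tau$. With sums over the grid on which $f$ lives, write

$$
\langle f\rangle=\tau h\sum f,\qquad \|f\|_2^2=\langle f^2\rangle,\qquad |f|_x^2=\tau\sum_tf(t,x)^2 .
$$

The density $P$ lives at the points $(n\tau,(j-\frac12)h)$ and the flux $M$ at $((n-\frac12)\tau,jh)$. The scheme of [7, 11] is

$$
\min\ \mathcal Y_h:=\langle L(A_tP,A_xM)\rangle\quad\text{subject to}\quad D_tP+D_xM=0,\quad M|_{x=0,1}=0. \tag{3.1}
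$$

At $t=0,1$ we prescribe the cell averages of $\rho_0,\rho_1$, so that the discrete masses agree. In Example 2.1 these are also the point values used in [11].

A pair is feasible exactly when $P=D_xU$ and $M=-D_tU$, where $U$ is defined at the nodes $(n\tau,jh)$ and equals $u$ at all boundary nodes. We call such a $U$ *admissible*. The objective involves $A_tD_xU$ and $A_xD_tU$, the difference quotients of the classical box scheme [10].

In either direction, we have the product rules

$$
A(kf)=Ak\,Af+\delta k\,\delta f,\qquad \delta(kf)=Ak\,\delta f+\delta k\,Af, \tag{3.2}
$$

$$
D(kf^2)=2\,Ak\,Af\,Df+Dk\,\big[(Af)^2+(\delta f)^2\big]. \tag{3.3}
$$

### 3.2. Active walls and layer profiles

Call a wall $b\in\{0,1\}$ **active** if

$$
\rho_0(b)\neq\rho_1(b)\quad\text{and}\quad\big(\rho_0'(b),\rho_1'(b)\big)\ne(0,0).
$$

Set $a=T'(b)-1$, $\beta=T''(b)$ and $J(t)=1+at$. The identity $\rho_0=\rho_1(T)T'$ gives

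$$
a=\frac{\rho_0(b)}{\rho_1(b)}-1,\qquad \beta=\frac{\rho_0'(b)-(1+a)^2\rho_1'(b)}{\rho_1(b)} .
$$

Define $q_b$ and $\gamma_b$ by

$$
q_b(t)=\frac{a}{4J^3}\Big(\beta-a\frac{\rho_0'(b)}{\rho_0(b)}\Big)-\frac{a\beta}{J^4},\qquad (J^2\gamma_b')'=\rho_0(b)Jq_b,\quad\gamma_b(0)=\gamma_b(1)=0. \tag{3.4}
$$

If $a\ne0$, then $J^{-3}$ and $J^{-4}$ are linearly independent. Hence $\gamma_b\not\equiv0$ if and only if $b$ is active.

For a sequence $w=(w_j)_{j\ge0}$ in $H_0^1(0,1)$, put

$$
(\mathcal Bw)_j=\tfrac12(w_j'+w_{j-1}')+(j-\tfrac12)\frac aJ(w_j-w_{j-1}),\qquad j\ge1 .
$$

A **profile** at an active wall $b$ is such a sequence satisfying

$$
w_0=-\gamma_b,\qquad \sum_jj\,\|(\mathcal Bw)_j\|_{L^2}^2<\infty,\qquad \|w_j'\|_{L^2}^2=O(\log(j+2)), \tag{3.5}
$$

$$
\sum_{j\ge1}\int_0^1J\,(\mathcal Bw)_j(\mathcal B\psi)_j\,dt=0 \tag{3.6}
$$

for every finitely supported sequence $\psi$ in $H_0^1(0,1)$ with $\psi_0=0$. Lemma 4.9 shows that there is exactly one profile $w^b$. We set

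$$
p_j^b=w_j^b-w_{j-1}^b,\qquad C_2^2=\sum_{b,j}\|p_j^b\|_{L^2}^2,\qquad C_\infty=\sup_{b,j}\|p_j^b\|_{L^\infty},
$$

where $b$ runs over the active walls. These constants depend only on the values and first derivatives of $\rho_0,\rho_1$ at the walls. In particular, they do not depend on $\lambda$.

## 4. Convergence

For a minimizer of (3.1), let $E=(E_\rho,E_m)=(P-\rho,M-m)$ be the error at the grid points. When there is an active wall, $d(x)$ denotes the distance to the nearest one. The following assumption is needed only for the last part of the theorem.

**Assumption 4.1.** If $x\in[0,1]$ and $F_0(x)=F_1(x)$, then $\rho_0(x)\ne\rho_1(x)$.

**Remark 4.2.** The assumption says that all zeros of $F_0-F_1$ are simple, which is an open and dense condition on the data. It allows the velocity to change sign.

**Theorem 4.3.** *For small $h$, problem (3.1) has a unique minimizer, and its density is positive.*

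*(i) The minimum equals $\frac12W_2^2+K_0\tau^2+K_1h^2+O(h^4)$, where*

$$
K_0=-\iint\rho v^2\Big(\frac{vv_{xx}}{12}+\frac{v_x^2}8\Big),\qquad K_1=\iint\rho\Big(\frac{vv_{xx}}{12}-\frac{v_x^2}{24}\Big).
$$

*(ii) If no wall is active, then $\|E\|_\infty\lesssim h^2$.*

*(iii) If some wall is active, then $C_2,C_\infty\in(0,\infty)$ and*

$$
h\lesssim\|E\|_\infty\lesssim h,\qquad \|E_\rho\|_2\gtrsim h^{3/2},\qquad\|E_m\|_2\lesssim h^2 .
$$

*For each fixed $j$, we have $E_\rho=(-1)^bh\,p_j^b(t)+o(h)$ in the $j$-th cell from an active wall $b$, uniformly in $t$.*

*(iv) If some wall is active and Assumption 4.1 holds, then*

$$
\|E\|_2=(C_2+o(1))h^{3/2},\qquad\|E\|_\infty=(C_\infty+o(1))h,\qquad\|\sqrt d\,E\|_2\lesssim h^2 .
$$

The last bound shows that the $L^2$ order remains two away from the walls.

**Corollary 4.4.** *In Example 2.1 the error has exact order $3/2$ in $L^2$ and exact order $1$ in the maximum norm. For $\tau=4h$,*

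$$
2\min\mathcal Y_h-W_2^2=\Big(\frac{11}{480}-\frac{5\log3}{128}\Big)h^2+O(h^4). \tag{4.1}
$$

*Proof.* Both walls are active and Assumption 4.1 holds, so (iv) applies. In the Lagrangian variable $\eta=\xi-\frac12$, we have $v=\frac12(\eta^2-\frac14)$, $v_x=\eta/(1+t\eta)$, $v_{xx}=(1+t\eta)^{-3}$ and $\rho\,dx=(1+\eta)\,d\eta$. Integrating in $t$ gives

$$
K_0=-\frac1{24}\int_{-1/2}^{1/2}v^2\Big(v\frac{2+\eta}{1+\eta}+3\eta^2\Big)d\eta=\frac{113}{46080}-\frac{9\log3}{4096},
$$

$$
K_1=\frac1{24}\int_{-1/2}^{1/2}\Big(v\frac{2+\eta}{1+\eta}-\eta^2\Big)d\eta=\frac{\log3}{64}-\frac1{36}.
$$

Now apply (i). ∎

The proof of Theorem 4.3 uses five lemmas. The first three give consistency, stability and a preliminary error bound. With a view to Section 5, we prove them for the objective

$$
\mathcal Y_h^Q=\mathcal Y_h+h^2\langle Q\,A_tP\rangle,
$$

where $Q$ is any fixed smooth function on $[0,1]^2$.

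**Lemma 4.5.** *There are smooth functions $u^{(1)},v^{(1)},v^{(2)}$, bounded with all derivatives uniformly in $\lambda$, with $u^{(1)}=0$ at $t=0,1$, such that*

$$
\widetilde U=u+h^2u^{(1)},\qquad V=v+h^2v^{(1)}+h^4v^{(2)},\qquad B=A_xD_t+VA_tD_x
$$

*satisfy*

$$
B\widetilde U=O(h^4),\qquad R:=A_xD_tV+A_tD_x(\tfrac12V^2-h^2Q)=O(h^6)
$$

*at cell centers and interior nodes, respectively. On a wall $b$, the trace $y=u^{(1)}(\cdot,b)$ solves*

$$
(J^2y')'=\rho_0(b)\,J\,\big(q_b-Q_x(\cdot,b)\big). \tag{4.2}
$$

*Proof.* On smooth functions, the two difference operators have expansions in even powers of $h$:

$$
A_xD_t=\partial_t+h^2\partial_t\Big(\frac{\partial_x^2}8+\frac{\lambda^2\partial_t^2}{24}\Big)+\cdots,\qquad A_tD_x=\partial_x+h^2\partial_x\Big(\frac{\partial_x^2}{24}+\frac{\lambda^2\partial_t^2}8\Big)+\cdots .
$$

Since $(v^2/2)_x=-v_t$, the $h^2$ terms of the residuals vanish when

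$$
v^{(1)}_t+(vv^{(1)})_x=Q_x-\tfrac1{12}(v_{txx}-\lambda^2v_{ttt}),
$$

$$
u^{(1)}_t+vu^{(1)}_x=-\rho v^{(1)}-\frac{u_{txx}}8-\frac{\lambda^2u_{ttt}}{24}-v\Big(\frac{u_{xxx}}{24}+\frac{\lambda^2u_{ttx}}8\Big).
$$

Solve these along the trajectories $X_t(\xi)$, starting from $u^{(1)}=0$. We may add $k(\xi)/X_t'(\xi)$ to $v^{(1)}$. This changes $u^{(1)}(1,T(\xi))$ by $-k(\xi)\rho_0(\xi)\int_0^1X_t'(\xi)^{-2}dt$. So exactly one smooth $k$ gives $u^{(1)}(1,\cdot)=0$. The $h^4$ term of $R$ is $v^{(2)}_t+(vv^{(2)})_x$ plus a known smooth function, and we cancel it by solving for $v^{(2)}$ with zero initial value.

On a wall, $u$ is constant and

$$
v=0,\qquad v_x=\frac aJ,\qquad v_{xx}=\frac\beta{J^3},\qquad\rho=\frac{\rho_0(b)}J,\qquad\rho_x=\frac{\rho_0'(b)}{J^2}-\frac{t\beta\rho_0(b)}{J^3}.
$$

The two equations reduce to

$$
(Jv^{(1)})'=J\big(Q_x-\tfrac1{12}v_{txx}\big),\qquad J^2y'=-\rho_0(b)Jv^{(1)}-\tfrac18J^2\rho_{tx}.
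$$

Here $v_{txx}=-3a\beta J^{-4}$ and $J^2\rho_{tx}=2\big(\beta\rho_0(b)-a\rho_0'(b)\big)J^{-1}-3\beta\rho_0(b)J^{-2}$. Differentiating the second equation and substituting gives (4.2). ∎

The next estimate marches from one column of the grid to the next.

**Lemma 4.6.** *Let $\zeta$ be a nodal function vanishing at $t=0,1$. For any two columns of nodes $x,x'$,*

$$
\max_t|\zeta(t,x)|\le|D_t\zeta|_x\lesssim|D_t\zeta|_{x'}+\sum_y|B\zeta|_y\le|D_t\zeta|_{x'}+h^{-1}\|B\zeta\|_2 ,
$$

*where $y$ runs over the columns of cells between $x$ and $x'$.*

*Proof.* The first and last inequalities follow from Cauchy–Schwarz. For the middle one, fix a column of cells $y$ and put $Y_\pm=D_t\zeta(\cdot,y\pm\frac h2)$. Let

$$
G=\tfrac12(Y_++Y_-)+vA_tD_x\zeta .
$$

Since $V-v=O(h^2)$, the first inequality gives $|G|_y\le|B\zeta|_y+Ch(|Y_+|+|Y_-|)$, where $|Y_\pm|$ are column norms.

Multiply $G$ by $(Y_+-Y_-)/\omega=hD_tD_x\zeta/\omega$ and sum in $t$. By (2.1), the term containing $v$ is a multiple of $\sum_tD_t[(D_x\zeta)^2]$, which is zero. Hence, in the column inner product with weight $1/\omega(\cdot,y)$,

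$$
|Y_+|_*^2-|Y_-|_*^2=2(G,Y_+-Y_-)_*,\qquad\text{so}\qquad\big||Y_+|_*-|Y_-|_*\big|\le2|G|_* .
$$

Moving the weight by $h/2$ changes this norm by a factor $1+O(h)$. Therefore the numbers $n_\pm=|\omega^{-1/2}D_t\zeta|_{y\pm h/2}$ satisfy

$$
|n_+-n_-|\lesssim|B\zeta|_y+h(n_++n_-).
$$

The discrete Gronwall inequality, applied in either direction, finishes the proof. ∎

**Lemma 4.7.** *Let $\varepsilon=h^4$ if $u^{(1)}$ vanishes on both walls, and $\varepsilon=h^{5/2}$ otherwise. Then $\mathcal Y_h^Q$ has a unique admissible minimizer $U$, and $e=U-\widetilde U$ satisfies*

$$
\|Be\|_2\lesssim\varepsilon,\qquad\|e\|_\infty\le\max_x|D_te|_x\lesssim\varepsilon/h. \tag{4.3}
$$

*Put $\bar P=A_tD_xU$ and $z=BU/\bar P$. For every nodal $\zeta$ vanishing on the boundary,*

$$
\langle zB\zeta\rangle=\tfrac12\langle z^2A_tD_x\zeta\rangle-\langle R\zeta\rangle. \tag{4.4}
$$

*Proof.* For admissible $U$ with $\bar P>0$, completing the square gives

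$$
\mathcal Y_h^Q(U)=\Big\langle\frac{(BU)^2}{2\bar P}\Big\rangle+\ell(U),\qquad\ell(U)=-\big\langle VA_xD_tU+(\tfrac12V^2-h^2Q)\bar P\big\rangle. \tag{4.5}
$$

If $\zeta$ vanishes on the boundary, summation by parts gives $\ell(U+\zeta)-\ell(U)=\langle R\zeta\rangle$.

Let $U^\circ$ equal $\widetilde U$ at interior nodes and $u$ at boundary nodes. The difference $U^\circ-\widetilde U$ equals $-h^2u^{(1)}$ on the walls and vanishes elsewhere. In the two outermost columns of cells we have $V=O(h)$, so $B(U^\circ-\widetilde U)=O(h^2)$ there. Thus $\|BU^\circ\|_2\lesssim\varepsilon$ in both cases.

Let $U$ minimize $\mathcal Y_h^Q$ over the compact convex set of admissible functions with $\|U-\widetilde U\|_\infty\le h^{5/4}$. This set contains $U^\circ$, and on it $\bar P=\rho+O(h^{1/4})$. Comparing with $U^\circ$ in (4.5) and using Lemma 4.6, we get

$$
\|BU\|_2^2\lesssim\varepsilon^2+h^6\|U-U^\circ\|_\infty\lesssim\varepsilon^2+h^5\big(\|BU\|_2+\varepsilon\big).
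$$

Hence $\|BU\|_2\lesssim\varepsilon$. Since $e=-h^2u^{(1)}$ on the walls, Lemma 4.6 gives (4.3). In particular $\|e\|_\infty\lesssim h^{3/2}$, so the added constraint is not active. By convexity $U$ is a global minimizer, and (4.4) is its first-order condition.

If $U+\zeta$ is another minimizer, the second derivative of (4.5) at $U$ in the direction $\zeta$ vanishes. That derivative is $\langle(B\zeta-zA_tD_x\zeta)^2/\bar P\rangle$. So Lemma 4.6 gives

$$
\|B\zeta\|_2\lesssim h^{-1}\|z\|_2\|\zeta\|_\infty\lesssim h^{1/2}\|B\zeta\|_2 .
$$

Thus $B\zeta=0$, and $\zeta=0$ by the same lemma. ∎

For the rest of this section $Q=0$, so that $e=-h^2\gamma_b$ on the wall $b$. The next lemma localizes the error.

**Lemma 4.8.** *Suppose that some wall is active, and let $g=Be$. For some fixed $d_0>0$,*

$$
\langle d\,g^2\rangle+\langle d\,(\delta_xe)^2\mathbf 1_{d\le d_0}\rangle\lesssim h^6,\qquad\|\delta_xe\|_\infty\lesssim h^2, \tag{4.6}
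$$

$$
|D_te|_x^2\lesssim h^4\min\Big\{\log\Big(2+\frac dh\Big),\ \log\frac3{d+h}\Big\}. \tag{4.7}
$$

*Under Assumption 4.1, the indicator in (4.6) can be dropped.*

*Proof.* On each cell write

$$
e_0=A_tA_xe,\qquad e_1=A_t\delta_xe,\qquad e_2=A_x\delta_te,\qquad e_3=\delta_t\delta_xe .
$$

Then $\frac\tau2g=e_2+\lambda Ve_1$. Put $c=\lambda v$. From (4.3),

$$
\|e\|_\infty\lesssim h^{3/2},\qquad\|e_2+ce_1\|_2\lesssim h^{7/2},\qquad\|g\|_2,\ \|z\|_2,\ \|e_2\|_2,\ \|e_3\|_2,\ \|ve_1\|_2\lesssim h^{5/2}. \tag{4.8}
$$

*Step 1: a weight carried by the flow.* At an active wall $v_x\neq0$. So there is a small $d_1>0$ such that on $Z=\{d\le d_1\}$, with $b$ the nearest active wall,

$$
c^2\le\tfrac16,\qquad|v|\gtrsim d,\qquad(-1)^bvv_x\gtrsim d .
$$

Choose a smooth concave function $f$ and $d_0\in(0,d_1/2)$ so that $\phi=f(u)$ equals $|u-b|$ for $d\le d_0$ and is a positive constant for $d\ge d_1/2$. Then $\phi$ is comparable to $d$, and $\phi_t+v\phi_x=0$. Define

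$$
\kappa=f'(u)(1-c^2),\qquad\alpha=-f''(u)\rho(1-c^2),\qquad\mu=\lambda^2f'(u)vv_x .
$$

These functions vanish for $d\ge d_1/2$. We have $\alpha,\mu\ge0$, and $\mu\gtrsim d$ for $d\le d_0$. As a function of $u$ and $v$, the product $\kappa v$ satisfies $(\kappa v)_t=-v(\kappa v)_x$. Consequently,

$$
-\kappa_x=\alpha+2\mu,\qquad-\lambda^2(\kappa v)_t=-c^2\alpha+(1-3c^2)\mu. \tag{4.9}
$$

We will bound the two quantities

$$
H=1+h^{-6}\big\langle\phi g^2+\mu(e_1^2+e_2^2+e_3^2)\big\rangle,\qquad S=1+h^{-2}\|\delta_xe\|_\infty .
$$

Cell centers satisfy $d\ge h/2$, and $|v|\gtrsim1$ for $d_0\le d\le d_1$. Hence (4.8) gives

$$
\|e_1\mathbf 1_Z\|_2\lesssim h^{5/2}\sqrt H. \tag{4.10}
$$

*Step 2: $H\lesssim S$.* Define $\phi_0,\dots,\phi_3$ in the same way as for $e$. By (3.2),

$$
B(\phi e)=\phi_0g+(B\phi)e_0+\tfrac2\tau(\phi_1+\lambda V\phi_2)e_3+\tfrac2\tau\phi_3(e_1+\lambda Ve_2).
$$

Here $\phi_0=\phi+O(h^2)$, $B\phi=O(h^2)$ and $\phi_3=O(h^2)\mathbf 1_Z$. The coefficient of $e_3$ is $\rho\kappa/\lambda+O(h^2)$. So (4.8) and (4.10) give

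$$
\|B(\phi e)-\phi g-\lambda^{-1}\rho\kappa e_3\|_2\lesssim h^{7/2}\sqrt H .
$$

Both $\bar P-\rho$ and $A_tD_x(\phi e)$ are $O(hS)$ pointwise. In particular $\|z-g/\rho\|_2\lesssim h^{7/2}S$.

The function $\phi e$ vanishes on the boundary, because $\phi=0$ on active walls and $e=0$ on the rest of it. Taking $\zeta=\phi e$ in (4.4) therefore gives

$$
\langle\phi g^2/\rho\rangle+\lambda^{-1}\langle\kappa ge_3\rangle=O\big(h^6(S+\sqrt H)\big). \tag{4.11}
$$

We now show that the second term is positive up to small errors. We have

$$
2\lambda\kappa ge_3=\kappa\,\tfrac4he_2e_3+\lambda^2\kappa V\,\tfrac4\tau e_1e_3 .
$$

Apply (3.3) to $D_x[\kappa(\delta_te)^2]$ and to $D_t[\kappa v(\delta_xe)^2]$, and sum over the cells. The boundary terms vanish at $t=0,1$. They are $O(h^6)$ on the walls, where $\delta_te=O(h^3)$.

Replacing $V$ by $v$, and the averages and difference quotients of the coefficients by their values and derivatives at the cell center, changes each coefficient by $O(h^2)\mathbf 1_Z$. By (4.8) and (4.10), this costs $O(h^6\sqrt H+h^7H)$. Up to an error of that size, $2\lambda\langle\kappa ge_3\rangle$ thus equals

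$$
\big\langle-\kappa_x(e_2^2+e_3^2)-\lambda^2(\kappa v)_t(e_1^2+e_3^2)\big\rangle .
$$

By (4.9), this is

$$
\big\langle\alpha(e_2^2-c^2e_1^2)\big\rangle+\big\langle\alpha(1-c^2)e_3^2\big\rangle+\big\langle\mu\big[(1-3c^2)e_1^2+2e_2^2+3(1-c^2)e_3^2\big]\big\rangle .
$$

The first term is bounded in absolute value by $C\|e_2+ce_1\|_2\|e_2-ce_1\|_2\lesssim h^6$. The second is nonnegative. The third is at least $\frac12\langle\mu(e_1^2+e_2^2+e_3^2)\rangle$. So (4.11) yields $H\lesssim S+\sqrt H+hH$, and hence $H\lesssim S$.

*Step 3: $S\lesssim\sqrt H$.* We have $e_2^2+e_3^2=\frac{\tau^2}4A_x[(D_te)^2]$, and $\mu\gtrsim1$ for $d_0/2\le d\le d_0$. By averaging, some column $x'$ with $d(x')\ge d_0/3$ satisfies $|D_te|_{x'}\lesssim h^2\sqrt H$. For any set of columns of cells, Cauchy–Schwarz gives

$$
\sum_y|g|_y\lesssim h^2\sqrt H\,\Big(\sum_y\frac h{d(y)}\Big)^{1/2}.
$$

Apply Lemma 4.6 once from the nearest active wall and once from $x'$. This proves (4.7) with an extra factor $H$ on the right. In particular $|e|\lesssim h^2\sqrt H$ for $d\ge d_0/2$.

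In a column of cells $y$ with $d\le d_0$, we have $|\delta_xe|_y^2=|e_1|_y^2+|e_3|_y^2\lesssim h^5H/d$. Therefore

$$
\max_t(\delta_xe)^2\le2\,|\delta_xe|_y\,|D_t\delta_xe|_y\lesssim h^4H\Big(\frac hd\log\Big(2+\frac dh\Big)\Big)^{1/2}\lesssim h^4H. \tag{4.12}
$$

Thus $S\lesssim\sqrt H$. Together with Step 2 this gives $H,S\lesssim1$, which proves (4.6) and (4.7).

*Step 4: simple zeros.* On $\{d\ge d_0\}$ we now have $|e|\lesssim h^2$. The $L^2$ norms of $g,e_2,e_3$ over this set are $O(h^3)$, and hence so is that of $ve_1$. Under Assumption 4.1, $v(0,\cdot)$ has finitely many zeros. It remains to bound $e_1$ near each zero $x_*$ that is not an active wall.

Let $I\subset\{d>d_1\}$ be a closed interval that is a neighborhood of $x_*$ in $[0,1]$ and contains no other zero. Choose a smooth $\chi\ge0$ such that $\chi(u)=1$ at $x_*$ and $\chi(u(t,\cdot))$ is supported in the relative interior of $I$ for all $t$. Let $s=\operatorname{sign}v_x(t,x_*)$, which does not depend on $t$, and put $k=\rho\chi(u)(t+2s)$. Then

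$$
k_t+(kv)_x=\rho\chi(u),\qquad(kv)_x>0\ \text{ at }x_* .
$$

By compactness, $(kv)_x+Cv^2\gtrsim1$ on $[0,1]\times I$ for some constant $C$.

Apply (3.3) to $D_t[k(A_xe)^2]$ and $D_x[kv(A_te)^2]$. There are no boundary terms. Replacing the coefficients as in Step 2, and using $|e|\lesssim h^2$ on $I$, we obtain

$$
\big\langle\rho\chi(u)e_0^2+(kv)_xe_1^2+k_te_2^2\big\rangle=-2\langle kge_0\rangle+O\big(h^3\|e_1\mathbf 1_I\|_2+h^6\big).
$$

Since $2|kge_0|\le\rho\chi(u)e_0^2+Cg^2\mathbf 1_I$, it follows that

$$
\|e_1\mathbf 1_I\|_2^2\lesssim h^6+h^3\|e_1\mathbf 1_I\|_2 .
$$

Hence $\|e_1\mathbf 1_I\|_2\lesssim h^3$, as required. ∎

The last lemma identifies the layer.

**Lemma 4.9.** *Each active wall $b$ has exactly one profile $w^b$, and $p^b\ne0$. Let $w_j^h$ be the piecewise linear interpolant in time of $h^{-2}e$ on the column at distance $jh$ from $b$. Then $w_j^h\to w_j^b$ uniformly, for each $j$.*

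*Proof.* By (4.7), $\|(w_j^h)'\|_{L^2}^2\lesssim\log(j+2)$. So every sequence of meshes has a subsequence along which each $w_j^h$ converges to some $w_j$, uniformly and weakly in $H_0^1$.

In the $j$-th column of cells, $(-1)^bV/h\to(j-\frac12)a/J$ and $\bar P\to\rho_0(b)/J$ uniformly. Hence, weakly in $L^2(0,1)$,

$$
h^{-2}g\rightharpoonup(\mathcal Bw)_j,\qquad h^{-2}z\rightharpoonup J(\mathcal Bw)_j/\rho_0(b).
$$

Lower semicontinuity and (4.6) give (3.5). Next, use in (4.4) the nodal values of a finitely supported $\psi$ with $\psi_0=0$ and $\psi_j\in C_c^\infty(0,1)$. The right side is $O(h^4)$. Dividing by $h^3$ and passing to the limit gives (3.6), which extends to $\psi_j\in H_0^1$ by density. So $w$ is a profile.

For uniqueness, let $w$ now be the difference of two profiles, and let $G=\mathcal Bw$. Take $\chi_j=1$ for $j\le n$ and $\chi_j=0$ for $j\ge2n$, with $\chi$ affine in between. Then

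$$
(\mathcal B(\chi w))_j=\frac{\chi_j+\chi_{j-1}}2G_j+(\chi_j-\chi_{j-1})\Big[\frac{w_j'-w_{j-1}'}4+(j-\tfrac12)\frac aJ\,\frac{w_j+w_{j-1}}2\Big].
$$

The last term is supported in $n<j\le2n$, and for each such $j$ its $L^2$ norm is $O(\sqrt{\log n})$. Testing (3.6) with $\chi w$ gives

$$
\sum_{j\le n}\|G_j\|_{L^2}^2\le C\Big(\log n\sum_{n<j\le2n}j\|G_j\|_{L^2}^2\Big)^{1/2}.
$$

For $n=2^i$, the inner sums on the right are summable in $i$. So the right side tends to zero along a subsequence, and $G=0$. Starting from $w_0=0$, each $w_j$ then solves a homogeneous linear ODE with $w_j(0)=0$. Hence $w=0$. Uniqueness also gives convergence of the whole family $w^h$.

Finally, if $p^b=0$, then $(\mathcal Bw^b)_j=-\gamma_b'\not\equiv0$ for every $j$. This contradicts (3.5). ∎

**Proof of Theorem 4.3.** Lemma 4.7 gives existence and uniqueness. Taylor's formula gives

$$
E_\rho=D_xe+O(h^2),\qquad E_m=-D_te+O(h^2). \tag{4.13}
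$$

Together with (4.3), this shows that $P>0$.

*(i)* The nodal values of $u$ are admissible, and $Bu=O(h^2)$. So (4.5) and (4.3) give $\mathcal Y_h(U)=\mathcal Y_h(u)+O(h^4)$. At a cell center, the integrand of $\mathcal Y_h(u)$ is

$$
\frac{\rho v^2}2+v\Big(\frac{h^2m_{xx}}8+\frac{\tau^2m_{tt}}{24}\Big)-\frac{v^2}2\Big(\frac{h^2\rho_{xx}}{24}+\frac{\tau^2\rho_{tt}}8\Big)+O(h^4).
$$

The midpoint rule integrates $\rho v^2$ with error $O(h^4)$. Indeed, its second-order error terms vanish because $(\rho v^2)_x=0$ on the walls and $\int\rho v^2dx$ is constant in $t$. For the other terms, use $m_{tt}=(\rho v^3)_{xx}$ and $\rho_{tt}=(\rho v^2)_{xx}$, and integrate by parts twice in $x$. All boundary terms vanish with $v$, and we obtain $K_0\tau^2+K_1h^2$.

*(ii)* Here $\varepsilon=h^4$, so $\|e\|_\infty\lesssim h^3$. Apply (4.13).

*(iii)* By (4.6), $\|E_\rho\|_\infty\lesssim h$. The second bound in (4.7) gives

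$$
\|E_m\|_2\lesssim h^2,\qquad\|E_m\|_\infty\lesssim\tau^{-1/2}h^2\sqrt{\log(1/h)}=o(h).
$$

Lemma 4.9 and (4.13) give the expansion in the $j$-th cell. The constants $C_2,C_\infty$ are finite by (4.6) and positive because $p^b\ne0$. Any $j$ with $p_j^b\ne0$ yields both lower bounds.

*(iv)* The weighted bound follows from the last assertion of Lemma 4.8 and from $\|E_m\|_2\lesssim h^2$. It shows that the region $d\ge nh$ contributes at most $Ch^3/n$ to $\|E_\rho\|_2^2$. Moreover, (4.12) now holds in every column. So in this region

$$
|E_\rho|\lesssim h\,\big(n^{-1}\log(n+2)\big)^{1/4}+h^2 .
$$

Use (iii) in the first $n$ columns from each active wall. Then let $h\to0$, followed by $n\to\infty$. ∎

## 5. Generalization and Correction

### 5.1. Lower bounds in higher dimensions

The scheme of [11] on $[0,1]^D$ has one staggered flux $M_i$ for each direction, and its cost is the cell sum of $L(A_tP,(A_{x_i}M_i)_i)$. The loss of order occurs in every dimension.

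**Corollary 5.1.** *Suppose that the data depend only on $x_1$ and have an active wall. Let $h$ be the mesh size in $x_1$. Then every discrete minimizer satisfies $\|E\|_2\gtrsim h^{3/2}$ and $\|E\|_\infty\gtrsim h$.*

*Proof.* Average $(P,M_1)$ over the other space indices. The transverse differences telescope, so the average is feasible for (3.1). By Jensen's inequality, its cost is no larger. Conversely, the minimizer of (3.1) extends to a feasible point of equal cost with zero transverse flux. So the average of every minimizer is the unique one-dimensional minimizer.

The continuous solution also depends only on $(t,x_1)$, and averaging increases neither norm. Apply Theorem 4.3(iii). ∎

### 5.2. A corrected scheme

Equation (4.2) shows that a small force at each wall can cancel the mismatch. With $q_0,q_1$ from (3.4), set

$$
Q(t,x)=q_0(t)\Big(x-\frac{x^2}2\Big)+q_1(t)\frac{x^2}2. \tag{5.1}
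$$

**Theorem 5.2.** *For all smooth positive data on $[0,1]$ and small $h$, the objective $\mathcal Y_h+h^2\langle Q\,A_tP\rangle$ has a unique minimizer under the constraints of (3.1). It satisfies*

$$
\|P-\rho\|_\infty+\|M-m\|_\infty\lesssim h^2,
$$

*where $(\rho,m)$ solves the unmodified problem (1.1).*

*Proof.* We have $Q_x(\cdot,b)=q_b$ on both walls. So the traces of $u^{(1)}$ solve the homogeneous form of (4.2) with zero end values, and they vanish. Lemma 4.7 applies with $\varepsilon=h^4$, and (4.13) gives the claim. ∎

**Remark 5.3.** The potential (5.1) needs only the eight numbers $\rho_i(b),\rho_i'(b)$. In the FISTA iteration of [11], it adds the fixed array $h^2A_tQ$ to the gradient with respect to $P$. Convexity, mass conservation and the Poisson solve are unchanged.

## 6. Comparison with Numerical Experiments

We ran no new computations. The table below uses the errors reported in [11, Table 1] for Example 2.1, with $\tau=4h$ and $50000$ iterations. Since the minimum of (1.1) is $\frac12W_2^2$, we read their "$W_2^2$ error" as $|2\mathcal Y_h-W_2^2|$. Formula (4.1) predicts $0.019998\,h^2$ for this quantity.

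| $1/h$ | $L^2$ error $/\,h^{3/2}$ | maximum error $/\,h$ | reported $W_2^2$ error | predicted by (4.1) |
|---|---|---|---|---|
| 64 | 0.163 | 0.184 | $4.88\cdot10^{-6}$ | $4.882\cdot10^{-6}$ |
| 128 | 0.156 | 0.188 | $1.22\cdot10^{-6}$ | $1.221\cdot10^{-6}$ |
| 256 | 0.154 | 0.190 | $3.05\cdot10^{-7}$ | $3.051\cdot10^{-7}$ |
| 512 | 0.159 | 0.185 | $7.63\cdot10^{-8}$ | $7.629\cdot10^{-8}$ |

The two rescaled errors are nearly constant, as Theorem 4.3(iv) predicts. The cost errors agree with (4.1) to all reported digits, with no fitted parameter.

## 7. Conclusion

The orders $3/2$, $1$ and $2$ observed in [11] are the true asymptotic orders of the staggered scheme for that example. In one dimension, second order is lost exactly when, at some wall, the two densities differ and at least one of them has nonzero slope. An explicit linear term in the objective restores it.

Two questions remain open. Near multiple zeros of $F_0-F_1$, we have not proved the $h^{3/2}$ upper bound for the uncorrected density, although the maximum-norm results hold there. In dimension two and higher we have only the lower bounds, because our stability argument uses the cumulative mass.
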